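# Stochastic Principal-Agent Problems without Hindsight Observability: Polynomial Space and the Hardness of Private Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan, Majumdar, Mandal and Radanovic introduced stochastic principal-agent problems and approximated them in polynomial time under *hindsight observability*, which makes the entire history public after every step. We study the problem without this assumption.

We first show that near-optimal, approximately incentive compatible policies can be computed in polynomial space with no observability assumption at all, provided that the principal can dismiss the agent and leave him his lowest reward. The algorithm solves an exponentially large problem in polynomially many rounds of single-player policy updates.

We then prove a matching lower bound that does not come from tracking a hidden state. The problem is PSPACE-complete even when one stage game is repeated, states are i.i.d., all states and actions are announced after each step, and the two private observations are announced only one step later. It follows that optimal commitment in finitely repeated games with private monitoring is PSPACE-hard to approximate. Near-optimal policies can also require exponentially many memory states. The boundary is sharp: if either player's observation is announced on time, there is a fully polynomial approximation scheme.

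## 1 Introduction

In a long-term relationship, each party learns things that the other does not. An employer forms an opinion of a worker's performance, and the worker knows the conditions under which he worked. A principal who commits to a policy must decide how to use her own records, and how to treat the reports of an agent who is trying to guess them.

Gan et al. [2023] formalized such interactions as *stochastic principal-agent problems*. Two far-sighted players receive private observations of a Markovian environment, communicate, and act. The model contains partially observable Markov decision processes (POMDPs), so it is PSPACE-hard [Papadimitriou and Tsitsiklis, 1987]. For this reason Gan et al. assume that states, actions and observations all become public at the end of each step. The principal's commitments can then be summarized by two promised values, which leads to an efficient algorithm.

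This leaves two basic questions.

1. **How much harder than a POMDP is the general problem?** With private information on both sides, there is no evident belief state on which to recurse. The known general method is a linear program of exponential size.
2. **Is the hidden state the real obstacle?** Announcing states and actions already makes single-player planning easy. Hindsight observability also announces the private observations, which by then have no bearing on future rewards or transitions. In applications, these are often the hardest part of the history to disclose.

### 1.1 Our Results

Throughout, a solution may lose $\epsilon$ in the principal's value and violate incentive compatibility by $\epsilon$. Efficiency is measured in the input size and $1/\epsilon$.

**The general problem is in PSPACE under dismissal (Theorem 5).** Suppose that the principal has an action that gives the agent his lowest possible reward, whatever it costs her. Then a near-optimal policy can be computed in polynomial space, even if nothing is ever announced. The key step is that polynomially many likelihood-ratio tests protect a policy against all deviations at once, up to a linear estimate that has bounded coefficients under truthful play.

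**Private monitoring alone is PSPACE-hard (Theorem 11).** The same complexity is reached in *repeated* instances with public states and actions, as soon as both observations are announced at least one step late. The environment in these instances has no memory, and both the common-payoff and the zero-sum versions reduce to a single step. The reduction uses incentives alone to force the principal to store and retrieve a long string.

This has two further consequences. Optimal commitment in finitely repeated simultaneous-move games with private monitoring and dismissal is PSPACE-complete (Corollary 12). Unconditionally, near-optimal policies can require $2^{\Omega(H)}$ memory states over $H$ steps (Corollary 13).

**One-sided hindsight suffices (Theorem 14).** If states, actions and *either* observation are announced on time, there is a fully polynomial approximation scheme. The other observation may be announced after any fixed delay, or never. Together with Theorem 11, this classifies every pair of observation delays.

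### 1.2 Related Work

Efficient algorithms for history-dependent commitment are due to Gan et al. [2023], Bernasconi et al. [2023], Zhang, Cheng and Conitzer [2023], and Gan and Majumdar [2025]. None of these allows both parties to carry private information from one step to the next. Zhang and Conitzer [2021] treat an agent who observes a persistent hidden state, using a linear program that is exponential in the horizon. General information structures can be handled in time polynomial in the game tree, by linear programming [Zhang and Sandholm, 2022] or by learning in a Lagrangian zero-sum game [Zhang et al., 2023]. The latter approach is the closest to Section 3. Our number of rounds is polylogarithmic in the size of the tree. Liu and Zhang [2023] study equilibrium computation under information sharing, including hardness results for games with hidden states.

Under public monitoring, promised utilities give a recursive description of equilibria and contracts [Spear and Srivastava, 1987; Abreu et al., 1990; Thomas and Worrall, 1990]. Section 5 is a modest extension of this method, with additional threat values in the spirit of Fernandes and Phelan [2000]. The lack of such a description is a well-known difficulty of private monitoring [Kandori, 2002], and it arises in contracting with private evaluations [Fuchs, 2007]. Renault and Tomala [2004] characterize mediated equilibrium payoffs of undiscounted infinitely repeated games. To our knowledge, Section 4 gives the first PSPACE-hardness result for commitment in a repeated game with private monitoring.

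We borrow several tools. Running multiplicative weights at every decision point is due to Even-Dar et al. [2009]. Obtaining polynomial space from few rounds of multiplicative weights follows Jain et al. [2011]. Disciplining an agent by statistical tests goes back at least to Radner [1985]. Our reduction uses bets on correlated information as in Crémer and McLean [1988], and accumulated multipliers as in Marcet and Marimon [2019].

## 2 Preliminaries

We use the model of Gan et al. [2023]. An instance consists of a horizon $H$, finite sets $S$, $A=A^{\mathsf P}\times A^{\mathsf A}$ and $\Omega=\Omega^{\mathsf P}\times\Omega^{\mathsf A}$, transition probabilities $p_h$, and rewards $r_h^{\mathsf P},r_h^{\mathsf A}:S\times A\to[0,1]$. All numbers are rational and are listed explicitly for each step. Step $h=1,\dots,H$ proceeds as follows.

1. **Observation.** A triple $(s_h,\omega_h^{\mathsf P},\omega_h^{\mathsf A})$ is drawn from $p_{h-1}$, given the previous state and performed actions. The principal sees $\omega_h^{\mathsf P}$ and the agent sees $\omega_h^{\mathsf A}$.
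2. **Communication.** The agent sends a report $\tilde\omega_h\in\Omega^{\mathsf A}$. The principal selects $\mathbf a_h=(a_h^{\mathsf P},a_h^{\mathsf A})$ and recommends $a_h^{\mathsf A}$.
3. **Action.** The principal performs $a_h^{\mathsf P}$. The agent performs an action $\tilde a_h$ of his choice.
4. **Rewards.** The rewards at $(s_h,a_h^{\mathsf P},\tilde a_h)$ accrue. They are not separately observed.

Both players have perfect recall. An instance is *repeated* if the triples are i.i.d., regardless of the actions, and the reward functions do not depend on $h$.

### 2.1 Delayed Hindsight and Dismissal

In the *general model*, the players learn nothing else. Under *$(d^{\mathsf P},d^{\mathsf A})$-hindsight*, the following public announcements are made:

- $s_h$, $a_h^{\mathsf P}$ and $\tilde a_h$ at the end of step $h$;
- $\omega_h^{\mathsf P}$ at the end of step $h+d^{\mathsf P}$;
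- $\omega_h^{\mathsf A}$ at the end of step $h+d^{\mathsf A}$.

A delay of $\infty$ means that the observation is never announced. Hindsight observability is the case $(0,0)$.

An instance *allows dismissal* if the principal has an action, called dismissal, under which the agent's reward is always $0$. Nothing is assumed about her own reward from this action.

### 2.2 Policies and Approximate Solutions

A player's *view* is everything that the player has seen and done. A policy $\pi$ maps each view at which the principal decides to a distribution over $A$. A strategy $\rho$ of the agent similarly specifies his reports and actions. The truthful and obedient strategy is denoted by $\bot$.

Let $V^{\mathsf A}(\pi,\rho)$ be the agent's expected total reward, and let $U(\pi)=\max_\rho V^{\mathsf A}(\pi,\rho)$. We write $V^{\mathsf P}(\pi)$ and $V^{\mathsf A}(\pi)$ for the players' values under $\bot$.

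**Definition 1.** A policy is *$\epsilon$-IC* if $V^{\mathsf A}(\pi)\ge U(\pi)-\epsilon$, and *IC* if this holds with $\epsilon=0$. Let $V^*$ be the maximum of $V^{\mathsf P}$ over IC policies. An *$\epsilon$-solution* is an $\epsilon$-IC policy with $V^{\mathsf P}(\pi)\ge V^*-\epsilon$.

By the revelation principle [Myerson, 1986], $V^*$ is the principal's Stackelberg value. The associated decision problem is the following.

> **COMMIT.** Given an instance, a rational $c$, and $1/\epsilon$ in unary, accept if $V^*\ge c$, and reject if every $\epsilon$-IC policy has $V^{\mathsf P}(\pi)<c-\epsilon$.

## 3 Computing a Near-optimal Policy in Polynomial Space

This section applies to the general model and to every form of delayed hindsight. We assume that the instance allows dismissal.

A single player can learn quickly in an exponentially large tree, as long as only the payoffs change between rounds. Consider a player with perfect recall in a fixed environment, who makes at most $D$ decisions with at most $N\ge2$ options each. In round $k$ the player uses a strategy $\mu_k$. A payoff function $F_k$ on complete plays is then revealed. It may depend on $\mu_k$, and it takes values in a fixed interval of length $\Delta$.

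Let $Q_k(I,a)$ be the expectation of $F_k$ when the player is at view $I$, chooses $a$, and follows $\mu_k$ afterwards. The *local update* sets $\mu_k(a\mid I)$ proportional to $\exp\big(\zeta\sum_{j<k}Q_j(I,a)\big)$.

**Lemma 2** (cf. Even-Dar et al. [2009])**.** *For a suitable rate $\zeta$, every strategy $\mu$ satisfies*
$$\frac1K\sum_{k=1}^K\big(\mathbb E^{\mu}F_k-\mathbb E^{\mu_k}F_k\big)\le D\Delta\sqrt{\frac{\ln N}{K}}.$$
*This remains true if all $Q$-values and probabilities are rounded to polynomially many bits.*

The lemma does not apply directly to two players, because each player's strategy is part of the other's environment. We get around this by expressing the agent's deviations as changes of payoff in the truthful environment.

### 3.1 Guarding a Policy

Let $I$ be a view at which the principal decides. Its probability under $(\pi,\rho)$ factors as $\pi[I]\,q_\rho(I)$. Here $\pi[I]$ is the product of the probabilities of her own earlier decisions, and $q_\rho(I)$ does not depend on $\pi$.

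Fix a threshold $\Lambda\ge1$. The *alarm of $\rho$* sounds at the first such view with
$$q_\rho(I)>\Lambda\, q_\bot(I).$$
Let $F_\rho$ be the agent's total reward in the steps strictly before this alarm, or in all steps if it never sounds. Define $g_\rho(\pi)=\mathbb E^{\pi,\rho}F_\rho$.

**Lemma 3.** *For every $\rho$, there is a function $f_\rho$ from complete plays to $[0,\Lambda H]$ such that, for every policy $\pi$,*
$$g_\rho(\pi)=\mathbb E^{\pi,\bot}f_\rho,\qquad g_\rho(\pi)\le U(\pi),\qquad \Pr\nolimits^{\pi,\bot}(\text{the alarm of }\rho\text{ sounds})\le 1/\Lambda .$$

The principal cannot react to the alarms of all deviations, since together they may sound on every truthful play. The next lemma shows that a short list suffices. For an accuracy $\alpha\in(0,1)$, set
$$N=|A|+|\Omega|,\qquad J=\lceil 4H^4\ln N/\alpha^2\rceil,\qquad \Lambda=JH/\alpha .$$

> **Guard($\pi$).**
> 1. Let the agent run the local update for $J$ rounds against the fixed policy $\pi$. If he uses $\rho_j$ in round $j$, reveal the payoff function $F_{\rho_j}$.
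> 2. Let $\pi^+$ follow $\pi$ until the alarm of some $\rho_j$ sounds, and dismiss in that step and all later steps.
> 3. Return $\pi^+$ and the function $g=\frac1J\sum_j g_{\rho_j}$.

**Lemma 4.** *The output of* Guard($\pi$) *has the following properties.*

1. *$g(\pi')\le U(\pi')$ for every policy $\pi'$.*
2. *$U(\pi^+)\le g(\pi)+\alpha$.*
3. *Each player's truthful values under $\pi$ and $\pi^+$ differ by at most $\alpha$.*

The number of alarms $J$ does not depend on $\Lambda$. This is why $\Lambda$ can be chosen large enough to make false alarms rare.

### 3.2 Optimizing the Policy

By Lemma 3, $V^{\mathsf A}-g$ is the expectation of a bounded payoff function under *truthful* play. The principal can therefore optimize it in a fixed environment. Set $\Delta=(\Lambda+1)H$ and $K=\lceil H^2\Delta^2\ln N/\alpha^2\rceil$.

> **Search($c$).** Let the principal run the local update against $\bot$. In round $k=1,\dots,K$, with current policy $\pi_k$:
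> 1. Compute $(\pi_k^+,g_k)=$ Guard($\pi_k$).
> 2. If $V^{\mathsf P}(\pi_k)<c-\alpha$, reveal the payoff function with expectation $V^{\mathsf P}$.
> 3. Otherwise, if $V^{\mathsf A}(\pi_k)-g_k(\pi_k)<-\alpha$, reveal the payoff function with expectation $V^{\mathsf A}-g_k$.
> 4. Otherwise, stop and return $\pi_k^+$.

This gives our first main result.

**Theorem 5.** *For instances that allow dismissal,* COMMIT *is in PSPACE, both in the general model and under any delayed hindsight. Moreover, there is an $\epsilon$-solution whose distribution at any given view can be computed in space polynomial in the input size and $1/\epsilon$. It is obtained in $\operatorname{poly}(H,1/\epsilon,\log(|A|+|\Omega|))$ rounds of local updates.*

The proof also works for succinct models in which states, actions and observations have names of polynomial length. It only needs probabilities and rewards that are computable in polynomial space and have a common denominator of polynomial length. For such models, dismissal cannot be dropped unless PSPACE $=$ EXP, because they include zero-sum refereed games with private coins [Feige and Kilian, 1997].

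## 4 Hardness of Private Monitoring

We now show that the upper bound is tight even when the environment has no memory. Fix any $d^{\mathsf P},d^{\mathsf A}\in\{1,2,\dots,\infty\}$.

A *stochastic formula* is a CNF formula $\Phi(x_1,\dots,x_n)$ whose variables are marked *random* or *chosen*. The variables are set in order. Random variables are set by fair coins, and chosen variables by a player who sees the earlier values. Call $\Phi$ *positive* if some strategy satisfies it with probability $1$. Call it *negative* if every strategy satisfies it with probability at most $1/2$.

**Lemma 6** (Lund et al. [1992]; Shamir [1992])**.** *It is PSPACE-hard to distinguish positive from negative stochastic formulas.*

This is IP $=$ PSPACE with public coins and perfect completeness. The verifier's final computation is written as a CNF formula, using chosen variables placed last.

### 4.1 The Stage Game

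Let $\Phi$ have $L$ clauses, and set $H=n+1$ and $m=3n$. The intended play is as follows. In step $t$ the variable $x_t$ is set, and at the end of the step the principal privately learns a random index $k_t$. In step $t+1$ she states the value of the variable that this index points to.

Occasionally the agent knows $k_t$. If he conceals this, he in effect bets that her answers in steps $t$ and $t+1$ have inconsistent distributions. Deterring all these bets forces her to carry the assignment forward. A wage schedule forces her to keep track of time, and an option to cash out prevents her from postponing a punishment.

**Answers.** For $i\in[m]$, let $v(i)=\lceil i/3\rceil$. Let $\lambda_i=-2$ if $i\equiv2\pmod 3$, and $\lambda_i=1$ otherwise. For each $\ell\in[n]$,
$$\sum_{i:\,v(i)=\ell}\lambda_i=0\qquad\text{and}\qquad\sum_{i:\,v(i)=\ell}i\lambda_i=0. \tag{1}$$
An *answer* is a pair $X=(i,b)\in[m]\times\{0,1\}$, read as the literal "$x_{v(i)}=b$". Define
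$$z(X)=6i+\lambda_ib,\quad u(X)=3(m+1)-z(X),\quad \psi(X)=3i^2+i\lambda_ib,\quad y_\ell(X)=nb\,\mathbf 1[v(i)=\ell].$$
Suppose that $i$ is uniform and $b=x_{v(i)}$ for a fixed assignment. Then (1) gives
$$\mathbb E\,u(X)=0,\qquad \mathbb E\,\psi(X)=\bar\psi:=\frac3m\sum_{i=1}^m i^2,\qquad \mathbb E\,y_\ell(X)=x_\ell. \tag{2}$$
The following inequality will force the principal to answer the index that she actually received. For all $k\in[m]$ and $X=(i,b)$,
$$3k^2-k\,z(X)+\psi(X)=3(k-i)^2-(k-i)\lambda_ib\ \ge\ \mathbf 1[i\ne k]. \tag{3}$$

**Actions.** The agent's actions are $0$, $1$ and $\mathsf{cash}$. The principal either dismisses or selects four items: a time label $\tau\in[H]$, an answer $X$, a bit $x$, and whether to *flag* the step.

**Tests.** Let $Y_\ell(\tau,X,x)$ equal $y_\ell(X)$ if $\ell<\tau$, equal $x$ if $\ell=\tau$, and equal $0$ if $\ell>\tau$. The set $\mathcal T$ of tests and their scores $G_j(\tau,X,x)$ are as follows. The slack $\sigma$ is specified below.

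| Test $j$ | Score $G_j(\tau,X,x)$ |
|---|---|
| copy test $k\in[m]$ | $6k+\lambda_kY_{v(k)}(\tau,X,x)-3(m+1)-\sigma$ if $\tau\le n$; otherwise $0$ |
| shape test | $\psi(X)-\bar\psi$ |
| mean test | $-2u(X)$ |
| clause $C$ | $1-n\,\mathbf 1[\text{the literal }X\text{ occurs in }C]$ if $\tau=H$; otherwise $0$ |

**Parameters.** Set
$$B=5m^2,\qquad W=2B+2,\qquad \beta(\tau)=W\sum_{t=\tau+1}^Ht,\qquad \bar R=\beta(0)+2B,$$
$$\sigma=\frac1{C_0(L+1)m^5},\qquad \kappa=\frac{\sigma}{4|\mathcal T|H\bar R},\qquad \epsilon=\frac{\sigma\kappa}{H\bar R},\qquad c^*=\frac W2\sum_{t=1}^Ht^2.$$
Here $C_0$ is a sufficiently large absolute constant. Constants hidden by $O(\cdot)$ are absolute and do not depend on $C_0$. Note that $|u|\le B$ and $|G_j|\le B$.

**States and observations.** In every step, nature draws a *type* $\theta$, a piece of *evidence* $e$, and an index $k\in[m]$:

- for each $j\in\mathcal T$, with probability $\kappa$: $\theta=e=j$ and $k$ is uniform;
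- for each copy test $j\in[m]$, with probability $\kappa$: $\theta=k=j$ and $e=0$;
- with the remaining probability: $\theta=e=0$ and $k$ is uniform.

Independently, nature draws a uniform mask $\gamma\in\mathbb Z_m$ and a fair coin $\chi$. Then
$$s=(e,\gamma,\chi),\qquad \omega^{\mathsf P}=(k+\gamma\bmod m,\ \chi),\qquad \omega^{\mathsf A}=\theta .$$
Thus $\omega^{\mathsf P}$ is independent of $(\theta,e,k)$. The principal learns $k$ only when the state is announced.

Let $\varphi(0)=-1$, let $\varphi(j)=1$ for copy tests, and let $\varphi(j)=0$ for the other tests. Then
$$\mathbb E[\varphi(e)\mid\theta]=-\mathbf 1[\theta=0]. \tag{4}$$

**Rewards.** The agent receives $0$ if he is dismissed or plays $1-x$. Otherwise his reward $r^{\mathsf A}$ is given by the following table.

| | plays $x$ | plays $\mathsf{cash}$ |
|---|---|---|
| flagged | $W\tau+B\varphi(e)$ | $W\tau+B\varphi(e)+\beta(\tau)$ |
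| unflagged, $e=0$ | $W\tau+u(X)$ | $W\tau+u(X)+\beta(\tau)$ |
| unflagged, $e\ne0$ | $W\tau+u(X)+\beta(\tau)+G_e(\tau,X,x)$ | $W\tau+u(X)+\beta(\tau)$ |

All of these rewards lie in $[0,\bar R]$. Call the outcome of a step *proper* if:

- the principal does not dismiss and the agent plays $x$;
- the step is flagged or $e=0$;
- $x=\chi$ whenever $\tau$ is the number of a random variable.

In a proper outcome the principal receives
$$r^{\mathsf P}=\beta(\tau)+\tfrac W2\tau^2-(\tau-1)\,r^{\mathsf A}+\varphi(e)\,\mathbf 1[\text{flagged}]. \tag{5}$$
In every other outcome she receives $-(H\bar R+2)$.

This is a repeated instance of polynomial size that allows dismissal. Shifting the principal's rewards and dividing all rewards by a polynomial puts them in $[0,1]$. We work with the unnormalized rewards.

### 4.2 Analysis

The intended play is exactly incentive compatible when the formula is positive.

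**Lemma 7.** *If $\Phi$ is positive, then $V^*\ge c^*$.*

For the converse, call a policy *good* if it is $\epsilon$-IC and $V^{\mathsf P}(\pi)\ge c^*-\epsilon$. Fix a good policy and consider truthful play.

Step $t$ is *regular* if its outcome is proper, its label is $t$, and it is flagged exactly when $\theta_t\neq0$. Let $R_t$ be the agent's reward in step $t$. Let $\Gamma_t$ be the change in this reward if his action is replaced by $\mathsf{cash}$. Define his *rent* by
$$Z_t=\sum_{t'>t}R_{t'}-\Gamma_t ,$$
and let $\eta=3(H+1)\epsilon$. A good policy keeps time correctly and leaves almost no rent.

**Lemma 8.** *With probability at least $1-\eta$, all steps are regular. Moreover, $\mathbb E[\mathbf 1_OZ_t]\le\eta$ for every event $O$ that the agent can recognize when he acts in step $t$.*

Let $\mathbb Q$ be the law of truthful play conditioned on $\theta_1=\dots=\theta_H=0$. This event has probability at least $1/2$. Let $x_t$ be the action recommended in step $t$, with $x_t=0$ if the recommendation is $\mathsf{cash}$. Let $X_t=(i_t,b_t)$ be the principal's answer, with $X_t=(1,0)$ if she dismisses.

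For an event $E$ determined by $x_1,\dots,x_t$, define
$$T_j(t,E)=\mathbb E_{\mathbb Q}\big[\mathbf 1_E\,G_j(t,X_t,x_t)\big]+\mathbb E_{\mathbb Q}\big[\mathbf 1_E\,u(X_{t+1})\,\big|\,k_t=j\big].$$
The second term is included only for copy tests, which we consider only for $t\le n$. Since the agent has no rent to lose, none of these bets can be favorable to him.

**Lemma 9.** *$T_j(t,E)\le O(\sigma)$ for all such $j$, $t$ and $E$.*

These inequalities force the principal to remember the assignment.

**Lemma 10.** *$\mathbb Q(i_H\ne k_n)=O(m\sigma)$ and $\mathbb Q(b_H\ne x_{v(i_H)})=O(m^4\sigma)$.*

The clause tests then show that the assignment almost always satisfies $\Phi$. This gives our second main result.

**Theorem 11.** *For all $d^{\mathsf P},d^{\mathsf A}\in\{1,2,\dots,\infty\}$,* COMMIT *under $(d^{\mathsf P},d^{\mathsf A})$-hindsight is PSPACE-complete for instances that allow dismissal. Hardness holds for repeated instances in which the agent has three actions.*

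The hardness extends to executing a policy. If an $\epsilon$-solution could be found and run in time polynomial in the input size and $1/\epsilon$, then sampling truthful plays at accuracy $\epsilon/3$ would decide COMMIT. This would give PSPACE $=$ BPP.

### 4.3 Consequences

A *repeated game with private monitoring* has a fixed simultaneous-move stage game. After each period, two private signals are drawn from a joint distribution determined by the action profile. The principal commits and may communicate with the agent, so this is a special case of the general model.

**Corollary 12.** COMMIT *is PSPACE-complete for finitely repeated two-player games with private monitoring that allow dismissal.*

An *automaton* is a policy that carries one memory state from step to step. Its decisions and updates are randomized functions of the time, the memory state, and what the principal sees in the current step. A recursion on a fixed number of promised values, each stored to inverse-polynomial precision, gives an automaton with polynomially many states. Such recursions fail here, independently of any complexity assumption.

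**Corollary 13.** *There are repeated instances of size $\operatorname{poly}(H)$, and $\epsilon=1/\operatorname{poly}(H)$, for which every automaton that is an $\epsilon$-solution under $(\infty,\infty)$-hindsight has $2^{\Omega(H)}$ memory states.*

## 5 Computing under One-sided Hindsight

The reduction needs an agent who secretly knows something about a secret of the principal. Announcing either observation on time removes this possibility.

If the agent's observations are announced on time, the principal's past observations can be averaged out of her policy. If hers are announced on time, the only relevant fact about his past observations is when his first lie will be exposed. One additional promised value for each possible waiting time then suffices.

**Theorem 14.** *Fix delays with $\min(d^{\mathsf P},d^{\mathsf A})=0$. For every instance, with or without dismissal, an $\epsilon$-solution can be computed in time polynomial in the input size and $1/\epsilon$. It is an automaton with polynomially many memory states.*

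## 6 Conclusion

When the principal can dismiss the agent, approximate commitment with arbitrary private information is PSPACE-complete, like finite-horizon POMDP planning. It remains so when the environment has no memory and all states and actions are public. Once states and actions are public, tractability depends on whether at least one private observation is announced on time.

Two questions remain. Our lower bound concerns inverse-polynomial errors, and it does not settle errors that are a constant fraction of $H$. Our upper bound uses dismissal, and we do not know whether public states and actions can replace that assumption.

## A Omitted Proofs

### A.1 Omitted Proofs in Section 3

**Proof of Lemma 2.** By perfect recall, the conditional law of the play given $I$ does not depend on the player's earlier probabilities. Hence $Q_k$ is well defined. At views that the environment never produces, we set it to a constant. Telescoping over the player's decisions gives
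$$\mathbb E^\mu F_k-\mathbb E^{\mu_k}F_k=\mathbb E^\mu\sum_{I\text{ visited}}\big\langle\mu(\cdot\mid I)-\mu_k(\cdot\mid I),\,Q_k(I,\cdot)\big\rangle .$$
The law of the visited views on the right does not depend on $k$.

Take $\zeta=\sqrt{8\ln N/K}/\Delta$. At each fixed $I$, the inner products sum over $k$ to at most $\Delta\sqrt{(K\ln N)/2}$. This is the standard bound for exponential weights [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2].

For the rounded version, round each $Q$-value within its range, with error at most $\Delta/(20K)$. Form the exponential weights from the sums of these rounded values. Let $\mu_k(\cdot\mid I)$ be a dyadic distribution within $\ell_1$-distance $1/(20K)$ of the result. This adds at most $3\Delta/20$ to the sum at $I$, which therefore stays below $\Delta\sqrt{K\ln N}$. At most $D$ views are visited, so the lemma follows. ∎

**Proof of Lemma 3.** Let $\bar r_\rho(I,\mathbf a)\in[0,1]$ be the agent's expected reward in the current step under $\rho$, given $I$ and the decision $\mathbf a$. It does not depend on $\pi$. Call $I$ *quiet* if the alarm has not sounded at or before $I$. Then
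$$g_\rho(\pi)=\sum_{I\text{ quiet}}\sum_{\mathbf a}\pi[I]\,\pi(\mathbf a\mid I)\,q_\rho(I)\,\bar r_\rho(I,\mathbf a).$$
At a quiet view, $q_\rho(I)\le\Lambda q_\bot(I)$. With the convention $0/0=0$, we can therefore take
$$f_\rho=\sum_{h=1}^H\mathbf 1[I_h\text{ quiet}]\,\frac{q_\rho(I_h)}{q_\bot(I_h)}\,\bar r_\rho(I_h,\mathbf a_h).$$

Rewards are nonnegative, so $g_\rho(\pi)\le V^{\mathsf A}(\pi,\rho)\le U(\pi)$.

Finally, each play contains at most one view at which the alarm sounds. Summing over these views gives $\sum_I\pi[I]q_\bot(I)\le\Lambda^{-1}\sum_I\pi[I]q_\rho(I)\le\Lambda^{-1}$. ∎

**Proof of Lemma 4.** Property 1 follows from Lemma 3 by averaging.

For Property 2, fix any $\rho$. The plays under $(\pi^+,\rho)$ and $(\pi,\rho)$ can be coupled to agree until the first alarm. From that step on, $\pi^+$ gives the agent nothing. Hence $V^{\mathsf A}(\pi^+,\rho)\le\mathbb E^{\pi,\rho}F_{\rho_j}$ for every $j$. Lemma 2, with $D=2H$ and payoff range $H$, now gives
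$$V^{\mathsf A}(\pi^+,\rho)\le\frac1J\sum_j\mathbb E^{\pi,\rho}F_{\rho_j}\le\frac1J\sum_j\mathbb E^{\pi,\rho_j}F_{\rho_j}+2H^2\sqrt{\frac{\ln N}J}\le g(\pi)+\alpha .$$

Under truthful play, some alarm sounds with probability at most $J/\Lambda=\alpha/H$. Total rewards lie in $[0,H]$, which gives Property 3. ∎

**Proof of Theorem 5.** Let $\alpha=\epsilon/3$.

*A returned policy is nearly feasible.* If Search($c$) returns $\pi_k^+$, Lemma 4 gives $V^{\mathsf P}(\pi_k^+)\ge c-2\alpha$ and
$$U(\pi_k^+)\le g_k(\pi_k)+\alpha\le V^{\mathsf A}(\pi_k)+2\alpha\le V^{\mathsf A}(\pi_k^+)+3\alpha .$$

*A policy is returned whenever $V^*\ge c$.* Let $\pi^*$ be an optimal IC policy. Then $V^{\mathsf P}(\pi^*)\ge c$, and for every $k$,
$$V^{\mathsf A}(\pi^*)-g_k(\pi^*)\ge V^{\mathsf A}(\pi^*)-U(\pi^*)=0.$$
In each round that does not stop, the revealed payoff therefore has expectation larger by more than $\alpha$ under $\pi^*$ than under $\pi_k$. All revealed payoffs lie in $[-\Lambda H,H]$. If none of the $K$ rounds stops, this contradicts Lemma 2, because $H\Delta\sqrt{\ln N/K}\le\alpha$.

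Thus Search($c$) decides COMMIT. To obtain an $\epsilon$-solution, run it for all multiples of $\alpha$ in $[0,H]$ and use the largest successful value. That value is at least $V^*-\alpha$.

*Space.* The computation defines polynomially many tables, namely the strategies and rounded $Q$-values of all rounds. Their indices and entries have polynomial length. Use one dyadic denominator for all strategy probabilities.

Each $q_\rho(I)$, and each unnormalized expected payoff used by the algorithm, is a sum over plays of products of $O(H)$ input numbers and strategy probabilities. For payoffs involving $f_\rho$, the factor $q_\bot$ cancels, as in the proof of Lemma 3. These sums have a common denominator of polynomial length. They can therefore be evaluated exactly in polynomial space, given access to earlier tables. Each $Q$-value is a ratio of such sums, and each alarm or branching decision is a comparison of such sums. The rounded exponential weights are computable in polynomial time from the $Q$-values.

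We recompute each entry whenever it is needed. The recursion has polynomial depth and uses polynomial space per level. ∎

### A.2 Omitted Proofs in Section 4

We first record an identity for truthful play under any policy. By the definition of $Z_t$,
$$V^{\mathsf P}(\pi)+\sum_t\mathbb E Z_t=\sum_t\mathbb E\big[r_t^{\mathsf P}+(t-1)R_t-\Gamma_t\big]. \tag{6}$$
In a proper outcome with label $\tau$, we have $\Gamma_t=\beta(\tau)$ and $R_t=W\tau+D_t$ with $|D_t|\le B$. By (5), the bracket then equals
$$\tfrac W2t^2-\tfrac W2(t-\tau)^2+(t-\tau)D_t+\varphi(e_t)\mathbf 1[\text{flagged}]. \tag{7}$$
We will also repeatedly use $Wt+\beta(t)=\beta(t-1)$.

**Proof of Lemma 7.** An *incident* is a step in which the agent disobeys, or an unflagged step with $e\ne0$. After an incident, the principal dismisses forever. Before any incident, she acts as follows in step $t$.

- She uses the label $t$ and flags exactly when the report is nonzero.
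- She sets $x=x_t$ and recommends it. Here $x_t$ is the coin if variable $t$ is random, and follows a winning strategy if it is chosen. She sets $x_H=0$.
- She answers $(i,\mathbf x^{t-1}_{v(i)})$, where $\mathbf x^{t-1}=(x_1,\dots,x_{t-1},0,\dots,0)$. The index $i$ is $k_{t-1}$ if $t>1$ and step $t-1$ was unflagged. Otherwise it is a fresh uniform index.

*Truthful values.* Under truthful play there is no incident, and all outcomes are proper. By (2) and (4), $\mathbb ER_t=Wt$ and $\mathbb E[\varphi(e_t)\mathbf 1[\text{flagged}]]=0$. Hence $\mathbb EZ_t=0$ and $V^{\mathsf A}(\pi)=\beta(0)$. Equations (6) and (7) give $V^{\mathsf P}(\pi)=c^*$.

*Deviations.* Consider the start of a step $t$ with no earlier incident. Call the agent *informed* if in step $t-1$ his type was a copy test $k$ and he reported $0$. He then knows that the index is $k$. In every other case the index is uniform given his view, because $\omega^{\mathsf P}_{t-1}$ has not yet been announced.

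Write $u(k,\mathbf x)=u((k,\mathbf x_{v(k)}))$. We show by backward induction that his optimal remaining reward is at most
$$\beta(t-1)\ \text{ if he is uninformed},\qquad \beta(t-1)+u(k,\mathbf x^{t-1})+\sigma\ \text{ if he is informed}.$$
After step $H$ the remaining reward is $0=\beta(H)$. We may tell him $x_t$ in advance, since this only helps him. Playing $1-x_t$ yields $0$ in total. His other options yield at most $\beta(t-1)$ plus the following amounts.

1. A nonzero report: $-B\,\mathbf 1[\theta_t=0]$, by (4).
2. Report $0$ followed by $\mathsf{cash}$, or report $0$ when $\theta_t=0$: $\mathbb E\,u(X_t)$.
3. Report $0$ and obedience, when his type is a test $j$ that is not a copy test: $\mathbb E\,u(X_t)+\mathbb E\,G_j$.
4. Report $0$ and obedience, when his type is a copy test $j$: $\mathbb E\,u(X_t)+\frac12\mathbb E\,G_j+\frac12\big(u(j,\mathbf x^t)+\sigma\big)$ if $t\le n$, and $\mathbb E\,u(X_t)$ if $t=H$.

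Suppose that he is uninformed. By (2), $\mathbb E\,u(X_t)=0$, and the shape and mean tests have expected score $0$. Clause tests have expected score at most $0$, since $\mathbf x^n$ satisfies $\Phi$. For a copy test and $t\le n$, (2) gives $\mathbb E\,G_j=-u(j,\mathbf x^t)-\sigma$. All four amounts are therefore at most $0$.

Suppose that he is informed. If $\theta_t=0$, only options 1 and 2 apply. Since $u\ge-B$, he gets at most $\beta(t-1)+u(k,\mathbf x^{t-1})$, which is nonnegative. The event $\theta_t\ne0$ has probability at most $2|\mathcal T|\kappa$, so it contributes at most $2|\mathcal T|\kappa H\bar R\le\sigma$. This completes the induction.

At $t=1$ we obtain $U(\pi)\le\beta(0)=V^{\mathsf A}(\pi)$, so the policy is IC. ∎

**Proof of Lemma 8.** Consider the deviation that plays $\mathsf{cash}$ in step $t$ when $O$ occurs, and is truthful otherwise. Later rewards are nonnegative, so $\epsilon$-IC implies
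$$\mathbb E[\mathbf 1_OZ_t]\ge-\epsilon. \tag{8}$$

Let $M_t$ be the event that step $t$ is improper or has a label other than $t$. The bracket in (6) is at most
$$\tfrac W2t^2-\mathbf 1_{M_t}+\varphi(e_t)\mathbf 1[\text{flagged}].$$
For proper outcomes this follows from (7) and $W/2=B+1$. For improper outcomes the bracket is at most $-(H\bar R+2)+tR_t\le-2$. A dismissal counts as unflagged.

Given $\theta_t$, the principal's decision in step $t$ is independent of $e_t$. Hence (4) and (6) give
$$\sum_t\mathbb EZ_t+\sum_t\Big(\Pr(M_t)+\Pr(\theta_t=0,\text{ flagged})\Big)\le c^*-V^{\mathsf P}(\pi)\le\epsilon .$$
Apply (8) to the sure event. The second sum is then at most $(H+1)\epsilon$, and $\mathbb EZ_t\le H\epsilon$ for every $t$. Applying (8) to the complement of $O$ gives $\mathbb E[\mathbf 1_OZ_t]\le(H+1)\epsilon\le\eta$.

Finally, an unflagged step with $\theta_t\ne0$ has $e_t\ne0$ with conditional probability at least $1/2$, and is then improper. So $\Pr(\theta_t\neq0,\text{ unflagged})\le2\Pr(M_t)$. The probability of an irregular step is thus at most $3(H+1)\epsilon=\eta$. ∎

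**Proof of Lemma 9.** Nature's draws are independent across steps. Conditioning on later types therefore does not affect the law of earlier play. Because of the mask, $k_t$ is uniform under $\mathbb Q$ and independent of the principal's view and decision in step $t$. An irregular step has probability at most $2\eta$ under $\mathbb Q$, and at most $2m\eta$ under $\mathbb Q(\cdot\mid k_t=j)$. Under $\mathbb Q$, regularity is determined by her view and decision.

Let $O$ be the event $\{\theta_1=\dots=\theta_{t-1}=0,\ \theta_t=j\}$. It has probability at least $\kappa/2$. Consider an agent who is truthful unless $O$ occurs. On $O$, he reports $0$ in step $t$, obeys if $E$ holds, and plays $\mathsf{cash}$ otherwise. In step $t+1$, if there is one, he reports $0$ and plays $\mathsf{cash}$. We compare his rewards on $O$, from step $t$ onward, with the truthful ones.

*Truthful play.* The remaining reward is $(R_t+\Gamma_t)+Z_t$. On $O$, a regular step $t$ is flagged, so $R_t+\Gamma_t=\beta(t-1)+B\varphi(e_t)$. By (4) and Lemma 8, the contribution of $O$ is at most
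$$\Pr(O)\,\beta(t-1)+(\bar R+1)\eta .$$

*The deviation.* Given $O$ and the value of $e_t$, the principal's view and decision in step $t$ are distributed as under $\mathbb Q$. There are two cases.

- Suppose $e_t=j$. If her decision is one that is regular under $\mathbb Q$, he collects at least $\beta(t-1)+u(X_t)+\mathbf 1_EG_j$.
- Suppose $e_t=0$, so that $j$ is a copy test and $k_t=j$. The type $\theta_t$ is not announced before her decision in step $t+1$. On $E$, her views and decisions through that decision are therefore distributed as under $\mathbb Q(\cdot\mid k_t=j)$. If these decisions are regular, he collects at least $\beta(t-1)+u(X_t)+\mathbf 1_Eu(X_{t+1})$.

Both expressions are at most $\bar R$, and his actual rewards are always nonnegative. Let $\nu=1/2$ for copy tests, where the two cases are equally likely. Let $\nu=1$ for the other tests, where only the first case occurs. His expected remaining reward given $O$ is at least
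$$\beta(t-1)+\mathbb E_{\mathbb Q}u(X_t)+\nu\,T_j(t,E)-2m\bar R\eta .$$

We have $\bar R\eta\le6\sigma\kappa$ and $m\kappa\le1$. Hence $\epsilon$-IC gives
$$\mathbb E_{\mathbb Q}u(X_t)+\nu\,T_j(t,E)\le2m\bar R\eta+\frac{2\big((\bar R+1)\eta+\epsilon\big)}\kappa=O(\sigma). \tag{9}$$
For the mean test and the sure event, the left side of (9) is $-\mathbb E_{\mathbb Q}u(X_t)$. Adding this instance of (9) to the general one proves the lemma. ∎

**Proof of Lemma 10.** All expectations are under $\mathbb Q$. Fix $t\le n$ and an event $E$ determined by $x_1,\dots,x_t$. Write $Y_\ell=Y_\ell(t,X_t,x_t)$, and define
$$\Theta_k=\mathbb E\big[\mathbf 1_E\big(6k+\lambda_kY_{v(k)}-z(X_{t+1})\big)\,\big|\,k_t=k\big],\qquad \Psi=\mathbb E\big[\mathbf 1_E\big(\psi(X_{t+1})-\bar\psi\big)\big].$$
The index $k_t$ is independent of $E$ and the $Y_\ell$. Lemma 9, applied to the copy tests at $t$ and the shape test at $t+1$, gives $\Theta_k\le\xi$ and $\Psi\le\xi$ for some positive $\xi=O(\sigma)$.

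*The principal answers the right index.* Form the sum $\frac1m\sum_kk\,\Theta_k+\Psi$. The terms containing $Y_\ell$ cancel by (1). Also, $\bar\psi\,\mathbb Q(E)=\mathbb E[\mathbf 1_E\,3k_t^2]$. By (3),
$$\frac1m\sum_kk\,\Theta_k+\Psi=\mathbb E\big[\mathbf 1_E\big(3k_t^2-k_t\,z(X_{t+1})+\psi(X_{t+1})\big)\big]\ge\mathbb Q(E,\ i_{t+1}\ne k_t).$$
The coefficients on the left sum to $(m+3)/2\le m$. Taking $E$ to be the sure event gives
$$\mathbb Q(i_{t+1}\ne k_t)\le m\xi, \tag{10}$$
which proves the first claim. For every $E$ the left side is nonnegative, so $\frac km\Theta_k\ge-m\xi$. Hence $|\Theta_k|\le m^2\xi$.

*The stored values are copied.* By (10), $\mathbb Q(i_{t+1}\ne k\mid k_t=k)\le m^2\xi$. Replacing $z(X_{t+1})$ by $6k+\lambda_kb_{t+1}$ therefore changes $\Theta_k$ by $O(m^3\xi)$. Since $|\lambda_k|\ge1$,
$$\mathbb E[\mathbf 1_E\,b_{t+1}\mid k_t=k]=\mathbb E[\mathbf 1_EY_{v(k)}]\pm O(m^3\xi).$$
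Average this over the three indices with $v(k)=\ell$, and use (10) again. We obtain
$$\mathbb E[\mathbf 1_E\,y_\ell(X_{t+1})]=\mathbb E[\mathbf 1_E\,Y_\ell(t,X_t,x_t)]\pm O(m^3\xi). \tag{11}$$

Now fix $\ell$ and $a\in\{0,1\}$, and take $E=\{x_\ell=a\}$. Recall that $Y_\ell=x_\ell$ at $t=\ell$, and $Y_\ell=y_\ell(X_t)$ at $t>\ell$. Chaining (11) for $t=\ell,\dots,n$ and dividing by $n$ gives
$$\mathbb Q\big(x_\ell=a,\ v(i_H)=\ell,\ b_H=1\big)=\frac an\,\mathbb Q(x_\ell=a)\pm O(m^3\xi).$$
Since $k_n$ is independent of $x_\ell$, (10) also gives
$$\mathbb Q\big(x_\ell=1,\ v(i_H)=\ell\big)=\frac1n\,\mathbb Q(x_\ell=1)\pm m\xi .$$
Together these imply $\mathbb Q(v(i_H)=\ell,\ b_H\ne x_\ell)=O(m^3\xi)$. Summing over $\ell$ proves the second claim. ∎

**Proof of Theorem 11.** Membership follows from Theorem 5. The instance has polynomial size, and $1/\epsilon$ is polynomially bounded. By Lemmas 6 and 7, it remains to show that a negative formula admits no good policy.

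Suppose that $\pi$ is good. For a clause $C$, let $E$ be the event that $x_1,\dots,x_n$ falsify $C$. On $E$, any answer that occurs in $C$ is wrong. Lemma 9 for the test $C$ at step $H$, together with Lemma 10, gives
$$\mathbb Q(E)\le n\,\mathbb Q(b_H\ne x_{v(i_H)})+O(\sigma)=O(m^5\sigma).$$
For large $C_0$, the assignment thus satisfies $\Phi$ with $\mathbb Q$-probability at least $0.9$.

Now replace $x_t$ by the coin $\chi_t$ for each random variable. By Lemma 8, this changes the assignment with $\mathbb Q$-probability at most $2\eta<0.1$. Under $\mathbb Q$, each coin is fair and independent of all earlier play. The modified assignment is therefore produced by a randomized strategy for $\Phi$, and it satisfies $\Phi$ with probability above $0.8$. So $\Phi$ is not negative. ∎

**Proof of Corollary 12.** Membership follows from Theorem 5. For hardness, turn one step of the instance in Section 4.1, under $(\infty,\infty)$-hindsight, into a simultaneous-move game.

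The principal chooses dismissal or a triple $(\tau,X,x)$. A triple is executed by replacing $x$ with the coin if variable $\tau$ is random, flagging exactly the nonzero reports, and recommending $x$. Dismissal is executed with recommendation $0$.

The agent chooses a *plan*. A plan singles out one type. It specifies, once for that type and once for all other types, whether to report truthfully or report $0$, and how to map recommendations to actions. There are $O(|\mathcal T|)$ plans.

Payoffs are the expected rewards, and each player's signal is what that player sees in the step. In addition, the principal pays a fine $F$ whenever the agent's plan is not the truthful one.

The policy of Lemma 7 is available in this game and remains IC. Conversely, take an $(\epsilon/2)$-IC policy with value at least $c^*-\epsilon/2$. All other rewards are polynomially bounded, so it recommends an untruthful plan with probability at most $\operatorname{poly}(n,L)/F$ under obedient play.

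Modify this policy by simulating its messages privately and always recommending the truthful plan. Under the truthful plan, the principal's signal determines the agent's, so she can supply his reports of past signals herself. After any plan, the signal that she infers in this way is known to the agent. Every deviation against the modified policy is therefore available against the original one, with the same payoff to him. Obedient play is unchanged until the first untruthful recommendation.

For polynomially large $F$, we obtain a policy for the original instance with value at least $c^*-\epsilon$ that is $\epsilon$-IC against all strategies built from plans. The proof of Theorem 11 uses only such strategies. Indeed, it uses the deviations of Lemma 9, and it uses (8) only for the sure event and for complements of the events $O$ in that lemma. Hence $\Phi$ is not negative. ∎

**Proof of Corollary 13.** Take $n\ge2$ random variables and no clauses. By Lemma 7, every $\epsilon$-solution is good. By Lemmas 8 and 10, the bit $b_H$ equals the coin $\chi_{v(k_n)}$ with $\mathbb Q$-probability at least $7/8$, provided $C_0$ is large.

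Let $\mathsf m$ be the memory state after step $n-1$. For $\ell<n$, we can predict $\chi_\ell$ from $\mathsf m$ alone. Simulate the last two steps under $\mathbb Q$, with $k_n$ uniform subject to $v(k_n)=\ell$, and output $b_H$. Averaged over $\ell<n$, the error probability is at most $\frac18\cdot\frac n{n-1}\le\frac14$.

The coins are independent and uniform. Fano's inequality and the concavity of the binary entropy $h_2$ give
$$I(\mathsf m;\chi_1,\dots,\chi_{n-1})\ge\sum_{\ell<n}I(\mathsf m;\chi_\ell)\ge(n-1)\big(1-h_2(1/4)\big).$$
Thus $\mathsf m$ takes $2^{\Omega(H)}$ values. ∎

### A.3 Omitted Proofs in Section 5

**Proof of Theorem 14.**

*Delays $(d,0)$ reduce to $(0,0)$.* In both settings the principal sees the entire past, so she has the same policies. A larger delay only removes strategies of the agent. It therefore suffices to turn a policy $\pi$ that is IC under $(d,0)$ into one that is IC under $(0,0)$ and has the same value.

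Write a history as $(\mathbf c,\mathbf w)$, where $\mathbf w$ lists the principal's past observations and $\mathbf c$ contains everything else. Let $\mu(\mathbf w\mid\mathbf c)$ be proportional to the product of the probabilities of nature and $\pi$ along this history. Choose it arbitrarily if all these products vanish. Define
$$\pi'(\mathbf a\mid\mathbf c,\omega^{\mathsf P},\tilde\omega)=\sum_{\mathbf w}\mu(\mathbf w\mid\mathbf c)\,\pi(\mathbf a\mid\mathbf c,\mathbf w,\omega^{\mathsf P},\tilde\omega).$$
For any agent strategy that ignores $\mathbf w$, the distribution $\mu$ is the posterior of $\mathbf w$ under $\pi$. Nature's next draw is independent of $\mathbf w$ given $\mathbf c$. By induction, $\mathbf c$ has the same law under $\pi$ and $\pi'$, so the values agree. Against $\pi'$ the sequence $\mathbf w$ has no effect on the future, so some best response ignores it. Hence $\pi'$ is IC under $(0,0)$.

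*A recursion for delays $(0,d)$.* Let $o$ be the previous state and performed actions. Let $\mathbf e=(s,\omega^{\mathsf P},\tilde\omega,\mathbf a,\tilde a)$ be the public record of step $h$. For a one-step policy $\bar\pi:\Omega\to\Delta(A)$ and onward values $w$, define
$$\mathrm{Br}(\bar\pi,w)=\sum_{\omega^{\mathsf A}}\max_{\tilde\omega}\sum_{a^{\mathsf A}}\max_{\tilde a}\sum_{s,\omega^{\mathsf P},a^{\mathsf P}}p_{h-1}(s,\omega^{\mathsf P},\omega^{\mathsf A}\mid o)\,\bar\pi(\mathbf a\mid\omega^{\mathsf P},\tilde\omega)\Big(r_h^{\mathsf A}(s,a^{\mathsf P},\tilde a)+w(\mathbf e,\omega^{\mathsf A})\Big).$$
The punishment values are $\underline w_{H+1}=0$ and $\underline w_h(o)=\min_{\bar\pi}\mathrm{Br}(\bar\pi,\underline w_{h+1})$. At the start of each step the agent knows the principal's view. By induction, he can secure $\underline w_h(o)$ against every policy.

We use vectors $\mathbf v=(v^{\mathsf P},v^{\mathsf A},w_1,\dots,w_d,w_\infty)$. The first two coordinates are lower bounds on the truthful values. The coordinate $w_\ell$ is an upper bound on the value of an agent whose first lie will be exposed after $\ell$ more steps. The coordinate $w_\infty$ is an upper bound for an agent who has not lied. For $d=\infty$, we keep only $v^{\mathsf P}$, $v^{\mathsf A}$ and $w_\infty$.

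Say that $\bar\pi$ and onward vectors $\mathbf v'(\mathbf e)$ *support* $\mathbf v$ if the following conditions hold, where $w'_0=\underline w_{h+1}$.

- Each of $v^{\mathsf P}$ and $v^{\mathsf A}$ is at most the truthful expectation of the immediate reward plus the corresponding onward coordinate.
- $w_\ell\ge\mathrm{Br}(\bar\pi,w'_{\ell-1})$ for each finite $\ell$ that is a coordinate.
- $w_\infty\ge\mathrm{Br}(\bar\pi,w)$, where $w(\mathbf e,\omega^{\mathsf A})$ equals $w'_\infty(\mathbf e)$ if $\tilde\omega=\omega^{\mathsf A}$, and $w'_d(\mathbf e)$ otherwise.

*The algorithm.* Let $\delta=\epsilon/(2H)$ with $\epsilon\le1$, and use the grid of multiples of $\delta$ in $[0,H+1]$. Compute the punishment values by linear programming, rounding up to the grid at each step, and use these rounded values for $w'_0$. The error at step $h$ is at most $(H+1-h)\delta$. The minimizing one-step policies hold the agent to the rounded values.

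Start with $\mathcal V_{H+1}(o)=\{\mathbf 0\}$. Let $\mathcal V_h(o)$ consist of the grid vectors that can be supported with onward vectors in the convex hulls of the appropriate sets $\mathcal V_{h+1}(\cdot)$.

Membership is a linear program. Introduce weights $z(\mathbf e,\mathbf g)\ge0$ on the onward grid vectors $\mathbf g$, subject to $\sum_{\mathbf g}z(\mathbf e,\mathbf g)=\bar\pi(\mathbf a\mid\omega^{\mathsf P},\tilde\omega)$. Replace each product of $\bar\pi$ and $\mathbf v'(\mathbf e)$ by $\sum_{\mathbf g}z(\mathbf e,\mathbf g)\,\mathbf g$, and bound each maximum by an auxiliary variable. The dimension is fixed, so all the sets can be computed in polynomial time.

Among the initial vectors with $w_\infty-v^{\mathsf A}\le\epsilon$, choose one with the largest $v^{\mathsf P}$. The policy plays the supporting $\bar\pi$ and draws its next vector with probabilities proportional to $z(\mathbf e,\cdot)$. Once a lie is exposed, it switches to punishment. Its memory holds $o$, the current vector, one bit for punishment, and the last $d$ reports if $d$ is finite.

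*Correctness.* By backward induction, all coordinates are valid bounds, even if the agent sees the current vector. The policy is therefore $\epsilon$-IC and earns at least $v^{\mathsf P}$.

Now take an optimal IC policy $\pi^*$. For each sequence of public records, consider its one-step policy at the view where all announced observations of the agent match his reports. Define vectors by the three conditions with equality, using the exact punishment values. The initial vector has $v^{\mathsf P}=V^*$ and $v^{\mathsf A}=V^{\mathsf A}(\pi^*)$. It also has $w_\infty\le U(\pi^*)=v^{\mathsf A}$, because the agent can follow the maximizers in $\mathrm{Br}$ and secure the punishment value once he is exposed.

Repeat this recursion on the grid, rounding the $v$-coordinates down and the $w$-coordinates up. Each operator is monotone and nonexpansive in the onward values, so every coordinate moves by at most $H\delta=\epsilon/2$ in total. This gives an initial grid vector with $w_\infty-v^{\mathsf A}\le\epsilon$ and $v^{\mathsf P}\ge V^*-\epsilon/2$. The algorithm therefore returns an $\epsilon$-solution. ∎
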